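# Posterior Decoding of Hidden Markov Models With Set-Valued Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Imprecise hidden Markov models (iHMMs) replace the local distributions of a hidden Markov model by credal sets. Mauá, Antonucci and de Campos showed that, under strong independence, a state sequence of greatest lower *joint* probability can be found in polynomial time. They used it as a heuristic substitute for a sequence of greatest lower *posterior* probability. We give a deterministic approximation scheme for the posterior problem itself. Suppose that the observations have positive lower probability, and let $p^*$ be the optimal lower posterior probability. For every fixed $\varepsilon>0$, the scheme finds in polynomial time a sequence whose lower posterior probability is at least $(p^*)^{1+\varepsilon}$. The number of states is unrestricted, and the local credal sets may be arbitrary rational polytopes. Unless P = NP, the running time cannot also be polynomial in $1/\varepsilon$, no constant-factor approximation of $p^*$ exists, and no comparable guarantee is possible for upper posterior probabilities.

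**Keywords:** hidden Markov models, imprecise probability, credal networks, most likely state sequence, approximation schemes.

## 1. Introduction

Hidden Markov models (HMMs) explain a sequence of observations $o_{1:T}$ by a sequence of unobserved states $q_{1:T}$. One of their main uses is decoding, that is, finding the state sequence of greatest posterior probability. In an imprecise HMM (iHMM), each local distribution is only known to lie in a closed convex set, called a credal set. Cautious decoding then asks for a sequence attaining

$$p^*=\max_{q_{1:T}}\underline p(q_{1:T}\mid o_{1:T}),\qquad \underline p(q_{1:T}\mid o_{1:T})=\min_p\frac{p(q_{1:T},o_{1:T})}{p(o_{1:T})}.\tag{1}$$

Mauá, Antonucci and de Campos [1] gave polynomial-time algorithms for likelihoods, filtering and decoding under strong independence. Their decoding theorem [1, Theorem 3] drops the denominator in (1). They regard the posterior criterion as arguably more principled, and support the substitution by experiments on short chains.

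In the worst case the substitution is arbitrarily bad. Take $T=1$ and two equally likely states. Let the first emit $o_1$ with probability $2\nu$, and the second with a probability in $[\nu,1]$. The joint criterion selects the first state, whose lower posterior probability is below $2\nu$. The second has lower posterior probability $1/3$.

This paper extends the decoding theorem to the posterior criterion, for all three kinds of credal set considered in [1]: intervals, linear inequalities and lists of vertices. Assuming $\underline p(o_{1:T})>0$, our main result (Theorem 2) finds a sequence with

$$\underline p(q_{1:T}\mid o_{1:T})\ \ge\ (p^*)^{1+\varepsilon}$$

in time $n^{O(\varepsilon^{-9})}$, where $n$ is the input size and $0<\varepsilon\le1$. The error is relative on the logarithmic scale, so the guarantee remains informative when $p^*$ is exponentially small.

There are two obstacles. First, even for a given sequence, the worst distributions cannot be selected one at a time. A transition distribution that favours competitors leaving the sequence now may hurt those that left it earlier. Second, a backward vector has one coordinate per state, so rounding it to a grid gives exponentially many possibilities. We show that suitable bounds on these vectors can be described by $O_\varepsilon(\log n)$ bits, whatever the number of states.

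We discuss related work (Section 2), fix the model (Section 3), and prove a compression lemma (Section 4). We then estimate the lower posterior probability of a given sequence (Section 5) and optimize over sequences (Section 6). Hardness results appear in Section 7 and conclusions in Section 8.

## 2. Related Work

An iHMM is a tree-shaped credal network. De Campos and Cozman [2] studied the complexity of explanations and posterior bounds in credal networks. Posterior bounds for one variable are NP-hard to compute in trees [3]. They admit a fully polynomial approximation scheme when treewidth and variable cardinality are bounded [4]. That scheme treats a given event, whereas (1) also selects among exponentially many events and has no bound on the cardinality.

Other generalizations of decoding rest on pairwise comparisons of sequences, in which the denominator cancels. De Bock and de Cooman [5] list the maximal sequences under epistemic irrelevance, and De Boom et al. [6] do so under strong independence. We know of no published approximation guarantee for (1) with an unrestricted number of states.

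The closest problem in combinatorial optimization is the min-max regret shortest path problem with interval costs. There a path is compared with its single best competitor, and all costs vary separately. In (1) a sequence is compared with the sum of all competitors, and the entries of a distribution are coupled. Averbakh and Lebedev [7] proved the regret problem strongly NP-hard, which we use in Section 7. Kasperski and Zieliński [8] showed that midpoint costs give a 2-approximation. Our reference path plays the role of their midpoint solution. It comes from a zero-sum game, in the spirit of randomized min-max regret [9].

Several tools are borrowed. Section 4 refines the idea of exponential histograms [10] by a charging argument like those used in caching [11]. Lemma 4 is the sample-space construction of Koller and Megiddo [12]. We also use Doob's $h$-transform and the classical device of two dyadic grids shifted by one third.

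## 3. Imprecise Hidden Markov Models

**Definition 1.** An iHMM with $N$ states consists of an initial credal set $\Pi$, transition credal sets $A_t^i$, and emission credal sets $B_t^i$. Each is a nonempty rational polytope, given by inequalities or by vertices. Its joint credal set is the convex hull of the HMMs obtained by selecting one distribution from each local set, separately for every time $t$ and state $i$.

This is the model of [1]. We fix $o_{1:T}$ with $\underline p(o_{1:T})>0$. The minimum in (1) is then attained by one of these HMMs.

We work with a trellis whose layers are $V_0,\dots,V_H$, where $H=2T+1$. The first and last layers consist of a *source* and a *sink*. Layers $V_{2t-1}$ and $V_{2t}$ are copies of the state space. Each node $v$ other than the sink has a polytope $\mathcal A_v$ of nonnegative vectors indexed by the next layer:

- The source has $\Pi$.
- Node $i\in V_{2t-1}$ has the vectors equal to $b(o_t)$ at $i$, for some $b\in B_t^i$, and zero elsewhere.
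- Node $i\in V_{2t}$ has $A_{t+1}^i$ if $t<T$, and $\{1\}$ if $t=T$.

A *parameter* $\theta$ selects $\theta_v\in\mathcal A_v$ for every $v$. A *segment* $y_{s:t}$ consists of one node from each of the layers $s,\dots,t$. A *path* is a segment from source to sink. The weight of a segment is $w_\theta(y_{s:t})=\prod_{s\le i<t}\theta_{y_i}(y_{i+1})$. Let $W_\theta(a,b)$ be the total weight of the segments from $a$ to $b$.

Write $\ell(\pi)$ and $u(\pi)$ for the least and greatest weight of a segment $\pi$. Both are products over its arcs. Call $\pi$ *admissible* if $\ell(\pi)>0$, and for admissible segments define

$$\rho(y_{s:t})=\max_\theta\frac{W_\theta(y_s,y_t)}{w_\theta(y_{s:t})}.$$

An admissible path $y$ represents a state sequence with lower posterior probability $1/\rho(y)$. All other state sequences have lower posterior probability zero. If no admissible path exists, every sequence is optimal. We therefore assume that one exists, and minimize $\rho$.

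A single arc has $\rho=1$. Since different layers are parameterized separately,

$$\rho(y_{s:t})\ge\rho(y_{s:i})\,\rho(y_{i:t})\quad(s\le i\le t),\qquad \rho\ge1.\tag{2}$$

For a nonnegative function $\Gamma$ on the layer after $v$, put

$$F_v(\Gamma)=\max_{\theta_v\in\mathcal A_v}\sum_{v'}\theta_v(v')\Gamma(v').$$

This operator is monotone, positively homogeneous and subadditive.

Logarithms are binary unless a base is shown. For a vector $\mu$ indexed by the steps $0,\dots,H-1$, write $\mu(s,t)=\sum_{s\le i<t}\mu_i$ and $\|\mu\|=\mu(0,H)$. The accuracy parameter $\eta$ is the reciprocal of an integer that is at least 16. In Sections 4–6 we enlarge $n$ so that it also bounds the number of nodes and $\eta^{-4}$. The stated running times absorb this change.

All local optimizations below are linear or linear-fractional programs. We take vertex solutions by a fixed rule, so total weights have polynomial bit length. The logarithms of all positive weights we encounter have magnitude $n^{O(1)}$. Constants in $O(\cdot)$ are absolute.

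## 4. Short Summaries

Our algorithms move backwards in time and must remember functions of the later layers. Errors may grow with the distance from the current layer. The next lemma shows that $O(\log n)$ bits suffice at every layer, once distances are suitably stretched.

**Lemma 1.** *Let $1/n\le\delta\le1/6$, and let $\mu^0\ge0$ satisfy $\|\mu^0\|\le n^{O(1)}$. There is $\mu\ge\mu^0$, with $\|\mu\|\le2\|\mu^0\|$, that has the following property. Suppose $g:\{0,\dots,H\}\to\mathbb R$ has magnitude $n^{O(1)}$ and $|g(t+1)-g(t)|\le2\mu_t$. Then there are integer functions $g^\tau$ on $\{\tau,\dots,H\}$ such that:*

1. *$g(t)\le g^\tau(t)\le g(t)+6\delta\mu(\tau,t)+1$;*
2. *$g^s(t)\ge g^\tau(t)$ whenever $s\le\tau\le t$;*
3. *$g^\tau$ can be decoded in polynomial time from $O(\delta^{-1}\log(1/\delta)\log n)$ bits, without knowledge of $g$ or $\mu$.*

We call such a bit string a *$\delta$-summary*.

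*Proof.* Take a binary tree of depth $\Delta=\lceil\log(H+1)\rceil$ with leaves $0,\dots,H$. Regard its nodes as intervals, and set $S=2\Delta/\delta$. For $\tau=H-1,\dots,0$, let $\mu_\tau$ be the least number that is at least $\mu^0_\tau$ and for which at most $S$ tree intervals $[s,t]$ with $s>\tau$ satisfy

$$\mu(s,t)>\delta\mu(\tau,s).\tag{3}$$

Imagine raising $\mu_\tau$ continuously from $\mu_\tau^0$, and charge each increment to every such interval. More than $S$ intervals are charged at each moment. An increment charged to $[s,t]$ increases $\mu(\tau,s)$, so that interval receives at most $\mu(s,t)/\delta$ over the whole process. Therefore

$$S(\|\mu\|-\|\mu^0\|)\le\Delta\|\mu\|/\delta,$$

which gives $\|\mu\|\le2\|\mu^0\|$.

For each $\tau$, partition $\{\tau,\dots,H\}$ into the maximal tree intervals contained in it for which (3) fails. Call these *cells*. Every proper ancestor of a cell either contains $\tau$ or is among the at most $S$ intervals above. Thus there are $O(S)$ cells, and the partition takes $O(S)$ bits to describe.

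For a cell $[s,t]$, let $\gamma$ be the least power of two that is at least $\max\{1,\delta\mu(\tau,t)\}$. Define $g^\tau$ on the cell as the maximum of $g$ there, rounded up to a multiple of $\gamma$. The function $g$ varies by at most $2\delta\mu(\tau,s)$ on the cell, and $\gamma\le1+4\delta\mu(\tau,s)$. This proves item 1. As $\tau$ decreases, the cell containing a given layer and its rounding unit can only grow. This proves item 2.

The exponents $\log\gamma$ form a nondecreasing sequence bounded by $O(\log n)$, so they take $O(S)$ bits. We also store $\lceil g(\tau)\rceil$. On each cell, $|g-g(\tau)|\le2\mu(\tau,t)\le2\gamma/\delta$. Its rounded value therefore takes $O(\log(1/\delta))$ further bits. This proves item 3. □

## 5. Posterior Probability of a State Sequence

Fix an admissible segment $y$. We number its layers $0,\dots,H$, since nothing changes for a shorter segment. Write $\ell_t=\ell(y_{t:t+1})$.

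An *excursion* from $s$ to $t\ge s+2$ is a segment from $y_s$ to $y_t$ with no inner node on $y$. Let $\omega_\theta(s,t)$ be the total weight of these excursions, divided by $w_\theta(y_{s:t})$. For a nonnegative array $\omega$, define $\Xi(\omega)=X_0$ by

$$X_H=1,\qquad X_s=X_{s+1}+\sum_{t\ge s+2}\omega(s,t)X_t.\tag{4}$$

Equivalently, $\Xi(\omega)$ sums $\prod_i\omega(s_i,t_i)$ over all families of pairs with $s_1<t_1\le s_2<t_2\le\cdots$. Decomposing competitors into excursions gives $\rho(y)=\max_\theta\Xi(\omega_\theta)$.

The *drag* of step $i$ is $\lambda_i=\log(\theta_{y_i}(y_{i+1})/\ell_i)\ge0$. The drag of a pair $(s,t)$ is $\lambda(s+1,t)$. To *reset* step $i$ is to replace $\theta_{y_i}$ by a vector attaining $\ell_i$. This multiplies $\omega_\theta(s,t)$ by $2^{\lambda_i}$ when $s<i<t$. It may reduce $\omega_\theta(i,t)$, and it leaves the other pairs unchanged.

We first show that pairs of large drag can be ignored. Put $k=\lceil2\log(81/\eta)\rceil$. Let $\omega^-_\theta$ be $\omega_\theta$ with all pairs of drag greater than $k+2$ set to zero.

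**Lemma 2.** *(a) If $0<\alpha\le1$, then $\Xi(\alpha\omega)\ge\Xi(\omega)^\alpha$. (b) Some $\theta$ satisfies $\Xi(\omega^-_\theta)\ge\rho(y)^{1-\eta}$.*

*Proof.* (a) Let $X'$ solve (4) for $\alpha\omega$. We prove $X'_s\ge X_s^\alpha$ by backward induction. Since $X_t\le X_{s+1}$ for $t>s$, concavity gives

$$X'_s\ge X_{s+1}^\alpha+\alpha X_{s+1}^{\alpha-1}\sum_t\omega(s,t)X_t\ge X_s^\alpha.$$

(b) Take $\theta$ attaining $\rho(y)$, and put $C(t)=\lambda(0,t)$. A *cut point* is the first or last layer of a level set of $\lfloor C\rfloor$. A *mark* is a pair of cut points $i<j$ with $C(j)-C(i)\ge k$. Draw each mark independently with probability $2^{C(i)-C(j)}$. For every drawn mark, reset the steps $i,\dots,j-1$ that it covers. Call the resulting parameter $\theta'$.

Each level set has at most two cut points. Hence the sum of $2^{-|C(i)-C(s)|/2}$ over the cut points on either side of a layer $s$ is at most $2+2\sum_{j\ge0}2^{-j/2}<9$. The probabilities of the marks covering step $s$ therefore sum to at most $81\cdot2^{-k/2}\le\eta$.

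Fix a family of $f$ pairs in the expansion of $\Xi$. To each pair $(s,t)$ of drag greater than $k+2$, assign the mark from the last layer in the level set of $s+1$ to the first layer in the level set of $t$. This mark covers only steps strictly between $s$ and $t$, and leaves the pair with drag below 2. In particular, the assigned marks are distinct and cover no first step of a pair in the family.

Consider the event that all assigned marks are drawn and no mark covering one of these first steps is drawn. Its probability is at least $(1-\eta)^f$ times the product of the assigned marks' probabilities. On this event, every pair in the family has drag at most $k+2$, and no pair loses weight. Each assigned mark multiplies the weight of its pair by the reciprocal of the mark's probability. Summing over families gives

$$\mathbb E\,\Xi(\omega^-_{\theta'})\ge\Xi((1-\eta)\omega_\theta).$$

Now apply (a). □

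Put $\xi=1+\eta/n$. A *code* for layer $\tau$ describes two functions on $\{\tau,\dots,H\}$:

- an integer function $g$, given by an $\eta$-summary of $-g$;
- a step function $\psi$ with at most $2+(k+3)/\eta$ pieces, whose values are zero or integer powers of $\xi$ in $[2^{-k-3},1]$.

To decode it, assign $\psi(t)\xi^{g(t)}$ to each $y_t$, and zero to the other nodes of the last layer. Fill in every remaining node $v\in V_t$, going backwards, by the operator $F_v/\ell_t$. The resulting vector on $V_\tau$ is a *message*. The algorithm enumerates all messages and attaches labels to them.

1. **Initialization:** Give label 1 to every message on $V_H$ that is at most the indicator of $y_H$.
2. **Propagation:** For $\tau=H-1,\dots,0$, consider each message $\Gamma$ on $V_{\tau+1}$ with a label $x$, and each message $\Gamma'$ on $V_\tau$. Maximize
$$x'=x+\sum_{v\ne y_{\tau+1}}\frac{\theta_{y_\tau}(v)\Gamma(v)}{\theta_{y_\tau}(y_{\tau+1})}$$
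over $\theta_{y_\tau}\in\mathcal A_{y_\tau}$, subject to $\theta_{y_\tau}(y_{\tau+1})\Gamma'(v)\le F_v(\Gamma)$ for all $v\in V_\tau\setminus\{y_\tau\}$. Label $\Gamma'$ with the largest resulting $x'$, provided that it is at least $\Gamma'(y_\tau)$.
3. **Termination:** Output the largest label $\hat\rho$ at layer 0.

**Theorem 1.** *For every admissible segment $y$, this algorithm runs in time $n^{O(\eta^{-2})}$ and returns a rational number with $\rho(y)^{1-16\eta}\le\hat\rho\le\rho(y)$.*

*Proof.* For $v\in V_t$, put $X^\theta(v)=W_\theta(v,y_H)/w_\theta(y_{t:H})$. Whenever a message $\Gamma$ on $V_\tau$ has label $x$, some $\theta$ satisfies $X^\theta\ge\Gamma$ on $V_\tau$ and $X^\theta(y_\tau)\ge x$. This follows by backward induction: use the vector found in step 2 at $y_\tau$, and maximizers of $F_v$ at the other nodes. Hence $\hat\rho\le\rho(y)$.

For the lower bound, take $\theta$ from Lemma 2(b). Let $X$ solve (4) for $\xi^{-3n}\omega^-_\theta$. Since $\xi^{-3n}\ge1-3\eta$, Lemma 2(a) gives $X_0\ge\rho(y)^{1-4\eta}$.

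Apply Lemma 1 with $\delta=\eta$ and $\mu_t^0=\log_\xi(X_t/X_{t+1})$. Put $E(t)=6\eta\mu(t,H)$ and $g(t)=\log_\xi X_t-E(t)$. Summarizing $-g$ yields integer functions $g_\tau\le g$ such that $g_\tau\le g_{\tau+1}$ on their common domain and

$$\xi^{g_\tau(t)}\ge X_t\,\xi^{-E(\tau)-1}.\tag{5}$$

Let $\hat C(t)=\sum_{i<t}\lceil\lambda_i/\log\xi\rceil$. Define $\psi_\tau(t)=\xi^{\hat C(\tau)-n\lceil\hat C(t)/n\rceil}$, replacing values below $2^{-k-3}$ by zero. This is a permitted step function because $\xi^n\ge2^\eta$. Using $\xi^{2n}\le2$, we have

$$\psi_\tau(t)\le2^{-\lambda_\tau}\psi_{\tau+1}(t),\qquad \psi_\tau(t)\ge\xi^{-2n}2^{-\lambda(\tau,t)}\ \text{ if }\lambda(\tau,t)\le k+2.\tag{6}$$

Let $\Gamma_\tau$ be the message of $(g_\tau,\psi_\tau)$. We claim that it receives a label of at least $\xi^{g(\tau)}$. This holds at $H$. For the inductive step, the first inequality in (6) and $g_\tau\le g_{\tau+1}$ show that $\theta_{y_\tau}$ is feasible for the pair $\Gamma_{\tau+1},\Gamma_\tau$. By (5) and the second inequality in (6), it gives

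$$x'\ge\xi^{-E(\tau+1)}\Big(X_{\tau+1}+\xi^{-2n-1}\sum_t\omega^-_\theta(\tau,t)X_t\Big)\ge\xi^{g(\tau)}\ge\Gamma_\tau(y_\tau).$$

This proves the claim. Since $E(0)\le12\eta\log_\xi X_0$, we obtain $\hat\rho\ge X_0^{1-12\eta}\ge\rho(y)^{1-16\eta}$.

A code has $O(\eta^{-1}\log(1/\eta)\log n)$ bits. Each pair of codes requires one linear-fractional program, and each label is 1 plus at most $H$ optimal increments. The time bound follows. □

## 6. Most Likely State Sequence

From now on, $\hat\rho$ denotes the estimate of Theorem 1 run with $\eta/16$, so that

$$\rho^{1-\eta}\le\hat\rho\le\rho.\tag{7}$$

The decoding algorithm joins segments of small $\rho$. Between segments it passes upper bounds on backward vectors, drawn from a family of polynomial size. Put $\zeta=\eta^2$ and $K=2/\zeta^2$.

### 6.1. Reference Paths and Messages

For admissible paths $x,y$, let $D(x,y)=\max_\theta w_\theta(x)/w_\theta(y)$. Note that $D(x,y)\le\rho(y)$.

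**Lemma 3.** *One can compute in polynomial time a list of admissible paths such that, for every admissible path $y$, some listed $r$ satisfies $D(y,r)\le2D(r,y)$.*

*Proof.* The ratio $D$ is a product, over steps, of the corresponding ratios $D(e,e')$ for arcs. Choose a rational skew-symmetric matrix $S$ indexed by the admissible arcs. For arcs in the same step, let $S(e,e')$ be within $1/H$ of $\log D(e,e')-\log D(e',e)$. Let its other entries be zero.

The bilinear game with matrix $S$, in which both players select a unit source–sink flow, has value zero by symmetry. Linear programming gives a flow $\phi$ with $y^{\mathsf T}S\phi\le0$ for every admissible path $y$. Decompose $\phi$ into at most $n^2$ paths and list them. For each $y$, some listed $r$ has $y^{\mathsf T}Sr\le0$. The rounding errors total at most 1. □

We call the listed paths *reference paths*. Fix one of them, $r$.

For a set of nodes $U$ and a node $b$, define $h=h^{U,b}$ as follows. On the layer of $b$ and all later layers, it is the indicator of $b$. On earlier layers, $h(v)=0$ for $v\in U$, and $h(v)=F_v(h)$ otherwise. Thus $h(v)$ is the greatest total weight of the segments from $v$ to $b$ that avoid $U$ before $b$. It decreases when $U$ grows.

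If $U$ contains the sink and $\Gamma(v)\le F_v(\Gamma)$ outside $U$, then subadditivity and backward induction give

$$\Gamma(a)\le\sum_{b\in U}h^{U,b}(a)\Gamma(b).\tag{8}$$

Suppose $h(a)>0$ and $a\ne b$. Let $\theta_v$ attain $F_v(h)$. The transition probabilities

$$P(v,v')=\theta_v(v')h(v')/h(v)$$

define a Markov chain from $a$ to $b$ that avoids $U$ before $b$.

**Lemma 4.** *From $(U,a,b)$ one can compute in polynomial time a distribution on at most $n^2$ trajectories of this chain such that, for all nodes $v,v'$, the probability of visiting both is the same as under $P$.*

*Proof.* Suppose such a distribution is known up to some layer. Extend each trajectory by one step of $P$. The Markov property preserves the required probabilities, including those involving the new layer. These requirements are at most $n^2$ linear equations with coefficients 0 and 1. Replace the distribution by a basic feasible solution. The right-hand sides are probabilities of the original chain, so bit lengths remain polynomial. □

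A *spine* is one of these trajectories with its last node removed. Its nodes carry the labels $h(v)$. Given $U$, a spine is named by $a$, $b$ and an index, using $O(\log n)$ bits. We also regard the whole of $r$ as a spine, with label $\ell(r_{t:H})$ at $r_t$.

In this section, a *code* for layer $\tau$ has two parts.

- It names two lists of at most $K$ spines. Each name is interpreted with $U$ equal to the union of $r$ and the earlier spines of the same list.
- For $r$ and each named spine, it gives a $\zeta^2$-summary of an integer function $g$ on $\{\tau,\dots,H\}$.

For a node $v\in V_t$ with $t\ge\tau$, let $c(v)$ be the least value of $(\text{label})\cdot2^{g(t)}$ over these spines through $v$. Put $c(v)=\infty$ if there is none. Starting from $\Gamma(\text{sink})=c(\text{sink})$, compute

$$\Gamma(v)=\min\{c(v),F_v(\Gamma)\}.\tag{9}$$

The restriction of $\Gamma$ to $V_\tau$ is the *message* of the code. Let $\mathcal G_\tau$ be the set of all such messages. Codes have $O(\eta^{-8}\log(1/\eta)\log n)$ bits.

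### 6.2. The Algorithm

Let $\pi=y_{s:\tau}$ be admissible, and let $\Gamma\ge0$ be a vector on $V_\tau$. Let $\Gamma^\circ$ be zero on $\pi$ and equal to $\Gamma$ on the rest of $V_\tau$. At the other nodes of layers $s,\dots,\tau-1$, put $\Gamma^\circ(v)=F_v(\Gamma^\circ)$. Define the *exit values*

$$e_\tau=\Gamma(y_\tau),\qquad e_j=\ell_j\max_{\theta_{y_j}}\frac{\sum_v\theta_{y_j}(v)\Gamma^\circ(v)}{\theta_{y_j}(y_{j+1})}\quad(s\le j<\tau).$$

We extend $\Gamma$ backwards to a function $\pi[\Gamma]$. Off $\pi$, put $\pi[\Gamma](v)=F_v(\pi[\Gamma])$. For $s\le i<\tau$, put

$$\pi[\Gamma](y_i)=\min\Big\{F_{y_i}(\pi[\Gamma]),\ \ n^2\sum_{j=i}^{\tau}\ell(y_{i:j})\,\hat\rho(y_{i:j})\,e_j\Big\}.\tag{10}$$

This extension is monotone and positively homogeneous in $\Gamma$.

1. **Initialization:** Set $L=n^{1/\eta}$. List all admissible arcs. Repeatedly extend listed segments by one admissible arc, listing the extension if $\hat\rho\le L$. For each reference path separately, give score 1 to each pair $(\text{sink},\Gamma)$ with $\Gamma\in\mathcal G_H$ and $\Gamma(\text{sink})\ge1$.
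2. **Propagation:** For $s=H-1,\dots,0$, $v\in V_s$ and $\Gamma'\in\mathcal G_s$, compute
$$\operatorname{score}(v,\Gamma')=\max\ \ell(\pi)\operatorname{score}(v',\Gamma).$$
The maximum is over listed segments $\pi$ from $v$ to a later node $v'$, and scored pairs $(v',\Gamma)$ with $\Gamma'\ge\pi[\Gamma]$ on $V_s$. Leave the pair unscored if there is no such choice.
3. **Termination:** For each reference path, select a scored pair $(\text{source},\Gamma)$ minimizing $\Gamma(\text{source})/\operatorname{score}(\text{source},\Gamma)$, if one exists, and trace back its path. Among these paths and all complete paths listed in step 1, output one with least $\hat\rho$.

**Theorem 2.** *Consider an iHMM under strong independence whose local credal sets are rational polytopes, and observations with $\underline p(o_{1:T})>0$. Let $0<\varepsilon\le1$. For a suitable $\eta=\Theta(\varepsilon)$, the algorithm runs in deterministic time $n^{O(\varepsilon^{-9})}$ and returns a state sequence with*

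$$\underline p(q_{1:T}\mid o_{1:T})\ge(p^*)^{1+\varepsilon}.$$

The proof occupies the rest of this section.

### 6.3. Running Time and Soundness

By (2) and (7), every admissible segment with $\rho\le L$ is listed, and every listed segment has $\rho\le L^2$. Under any fixed $\theta$, a listed segment therefore carries at least a fraction $L^{-2}$ of the total weight between its endpoints. At most $n^2L^2$ segments are listed. Together with the length of the codes, this proves the time bound. Moreover, every subsegment of a listed segment satisfies

$$\hat\rho\le\rho\le\rho^\eta\hat\rho\le n^2\hat\rho.\tag{11}$$

For an admissible path $y$, define its backward function by

$$\beta^*(v)=\ell(y_{t:H})\max_\theta\frac{W_\theta(v,\text{sink})}{w_\theta(y_{t:H})},\qquad v\in V_t.$$

Since $\theta_{y_t}(y_{t+1})\ge\ell_t$, we have $\beta^*(v)\le F_v(\beta^*)$. Parameters before and after a layer can be combined freely. Hence, for all $\theta$, $a\in V_s$ and $b\in V_t$ with $s\le t$,

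$$\beta^*(a)\ge\frac{\ell(y_{s:t})\,W_\theta(a,b)}{w_\theta(y_{s:t})}\,\beta^*(b).\tag{12}$$

Let $\pi=y_{s:\tau}$ be listed. Classify the segments from $y_i$ to the sink by their last node $y_j$ on $\pi$. With exit values computed from $\beta^*$, class $j$ contributes at most $\ell(y_{i:j})\rho(y_{i:j})e_j$ to $\beta^*(y_i)$. Thus (10), (11) and backward induction give $\pi[\beta^*]\ge\beta^*$.

It follows that every message along a traced path $y$ dominates $\beta^*$ on its layer. The final score is $\ell(y)$, and $\beta^*(\text{source})=\ell(y)\rho(y)$. Consequently

$$\rho(y)\le\Gamma(\text{source})/\operatorname{score}(\text{source},\Gamma).\tag{13}$$

### 6.4. A Regular Backward Function

From here on, let $y$ be an optimal path and $R=\log\rho(y)$. If $R\le\log L$, then $y$ is listed, and the theorem follows from (7). Assume therefore that $R>\log L$, so that $\log n<\eta R$.

Cut $y$ greedily into maximal segments with $\rho\le L$, and call the layers of their endpoints *checkpoints*. Any two consecutive segments together have $\rho>L$. By (2), their number $m$ satisfies

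$$m\le1+2R/\log L\le3\eta R/\log n.\tag{14}$$

Take the reference path $r$ that Lemma 3 provides for $y$. Put $d_t=\log(u(y_{t:t+1})/\ell_t)$ if $y_t\ne r_t$, and $d_t=0$ otherwise. Step $t$ contributes at least $2^{d_t}$ to $D(y,r)D(r,y)$. Also $\ell(y)/\ell(r)\le D(y,r)$. Hence

$$\|d\|\le2R+1,\qquad \ell(y)\le2^{R+1}\ell(r).\tag{15}$$

Different values of $\beta^*$ may require incompatible parameters. We replace it by a function that nearly satisfies the ordinary recursion outside $r$. Let $Y_t=\rho(y_{t:H})$, which is nonincreasing in $t$, and define

$$\beta(y_t)=\ell(y_{t:H})Y_t^{1+\eta}=Y_t^\eta\beta^*(y_t),\qquad \beta(v)=F_v(\beta)\quad(v\notin y).$$

**Lemma 5.** *The function $\beta$ has the following properties.*

*(a) For every listed segment $\pi$ of $y$, we have $\pi[\beta]\le n^5\beta$.*

*(b) For $s\le t$, we have $\ell(r_{s:t})\beta(r_t)\le n\beta(r_s)$.*

*(c) There are $z_t\ge0$, with total $Z=O(R/\eta)$, such that $\beta(v)\ge2^{-z(v)}F_v(\beta)$ for every $v\notin r$. Here $z(y_t)=z_t$, and $z(v)=0$ off $y$.*

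*Proof.* Apply (8) to $\beta$ with $U=y$. For $v\in V_t$, resetting the intervening steps in (12) shows that $h^{y,y_j}(v)\beta^*(y_j)\le\beta^*(v)$. Therefore

$$\beta\le nY_t^\eta\beta^*\quad\text{on }V_t.\tag{16}$$

(a) Let $\pi=y_{s:\tau}$, and first take $\Gamma=\beta^*$ in (10). Subadditivity gives $\Gamma^\circ\le\sum_{b\in V_\tau\setminus\{y_\tau\}}\beta^*(b)h^{y,b}$. This bounds the sum in (10) by at most $n^2$ terms, one for each exit $j$ and target $b$. Each term is at most $\beta^*(y_i)$ by (12): use a parameter attaining $\rho(y_{i:j})$ before layer $j$, the maximizing exit vector at $y_j$, and afterwards resets on $y$ and maximizers for $h^{y,b}$ off $y$.

Thus $\pi[\beta^*](y_i)\le n^4\beta^*(y_i)$. By (16) and $Y_\tau\le Y_i$, claim (a) holds on $\pi$. It follows at the other nodes by backward induction.

(b) Let $i\ge s$ be the first index with $r_i=y_i$. The recursion off $y$ gives $\beta(r_s)\ge\ell(r_{s:j})\beta(r_j)$ for $s\le j\le i$. This settles $t\le i$. For $t>i$, combine it with

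$$\beta(r_i)=Y_i^\eta\beta^*(r_i)\ge Y_t^\eta\ell(r_{i:t})\beta^*(r_t)\ge\ell(r_{i:t})\beta(r_t)/n,$$

which follows from (12), with all steps reset, and (16).

(c) Let $\theta_v$ attain $F_v(\beta)$ at every node. Let $\tilde\omega(i,j)$ be the value of $\omega_\theta(i,j)$ after all steps strictly between $i$ and $j$ are reset. For $y_i\ne r_i$, expanding the recursion until it returns to $y$ gives

$$F_{y_i}(\beta)\le2^{d_i}(1+\nu_i)\beta(y_i),\qquad \nu_i=\sum_j\tilde\omega(i,j)(Y_j/Y_i)^{1+\eta}.$$

We take $z_i=d_i+2\nu_i$ at these indices, and $z_i=0$ at the others. It remains to bound $\sum_i\nu_i$.

Group these indices by the pair $(\lfloor\log Y_i\rfloor,\lfloor d(0,i)\rfloor)$, and make the last index of each group a separate group. Both coordinates are monotone, so (15) shows that there are $O(R)$ groups. Each group $I$ is a singleton or has $\sum_{i\in I}d_i\le1$.

Fix a group $I$ with first index $i_0$, and a level set $J$ of $\lfloor\log Y_j\rfloor$ with last index $j_1>i_0$. Before layer $j_1$, use $\theta$ with all steps outside $I$ reset. From that layer on, use a parameter attaining $Y_{j_1}$. Consider the segments that follow $y$ from $i_0$ to some $i\in I$, make one excursion to some $j\in J$, follow $y$ to $j_1$, and then continue arbitrarily. These classes are disjoint, and each pair $(i,j)$ has drag at most 1. Thus

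$$Y_{i_0}\ge\tfrac12\,Y_{j_1}\sum_{i\in I,\,j\in J}\tilde\omega(i,j),\qquad\text{so}\qquad \sum_{i\in I,\,j\in J}\tilde\omega(i,j)\frac{Y_j}{Y_i}\le8.$$

If $J$ lies $k'\ge0$ levels below $I$, then $(Y_j/Y_i)^\eta\le2^{-\eta(k'-1)}$. Summing over $J$ gives $\sum_{i\in I}\nu_i=O(1/\eta)$. Summing over $I$ proves (c). □

### 6.5. Existence of Good Messages

**Lemma 6.** *There are messages $\Gamma_\tau\in\mathcal G_\tau$, one for each checkpoint, such that:*

- *$\Gamma_H(\text{sink})\ge1$;*
- *$\Gamma_s\ge y_{s:\tau}[\Gamma_\tau]$ on $V_s$ for consecutive checkpoints $s<\tau$;*
- *$\Gamma_0(\text{source})\le2^{O(\eta R)}\beta(\text{source})$.*

*Proof.* **Step 1: one spine.** Let $U\supseteq r$, $a\in V_s$, $b\in V_t$ with $s\le t$, and $h=h^{U,b}$. Lemma 5(c) and backward induction give

$$h(a)\beta(b)\le2^{z(s,t)}\beta(a).\tag{17}$$

Suppose that, for some $\Lambda\ge z(s,t)$,

$$h(a)\beta(b)>2^{\zeta\Lambda}\beta(a).\tag{18}$$

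We claim that some spine $\sigma$ from $(U,a,b)$ satisfies $\sum_{v\in\sigma}z(v)\ge\zeta\Lambda/2$, and has a function $f_\sigma$ on $\{0,\dots,H\}$, of total variation at most $2\Lambda$, such that

$$\beta(v)\le h(v)2^{f_\sigma(i)}\le n^3\beta(v)\qquad(v\in\sigma\cap V_i).\tag{19}$$

On nodes with $h>0$, put $\varphi(v)=\beta(v)/(h(v)\beta(b))$. This is positive by (17), and $\varphi(b)=1$. Before $b$, Lemma 5(c) gives

$$\varphi(v)\ge2^{-z(v)}\sum_{v'}P(v,v')\varphi(v').\tag{20}$$

By Jensen's inequality and (18), the expected sum of $z(v)$ along the chain before $b$ exceeds $\zeta\Lambda$. The same holds for the distribution of Lemma 4. This sum never exceeds $\Lambda$.

Call a trajectory *bad* if it visits a node $v$ and a later node $v'$ that the chain started at $v$ reaches with probability below $n^{-3}$. Since pair probabilities are preserved, bad trajectories have total probability at most $1/n\le\zeta/2$. Some trajectory $x$ in the support is therefore not bad and has sum at least $\zeta\Lambda/2$. It gives our spine.

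Put $\chi(i)=\log\varphi(x_i)+z(i,t)$. By (17), $\chi\ge0$. By (18), $\chi(s)\le\Lambda$. Iterating (20) shows that $\chi(j)\le\chi(i)+3\log n$ for $i\le j$. Define

$$f_\sigma(i)=\min_{s\le j\le i}\chi(j)-z(i,t)+\log\beta(b)+3\log n,$$

and extend it constantly outside $[s,t]$. It satisfies (19). Each of its first two terms has variation at most $\Lambda$, which proves the claim.

For the reference spine, let $f_r$ be the running minimum of $\log(n\beta(r_i)/\ell(r_{i:H}))$. Lemma 5(b) shows that $f_r\ge0$ and that (19) holds with the labels of $r$. By (15), its variation is at most $f_r(0)=O(R)$.

**Step 2: selecting the spines.** Place layer $t$ at the point $z(0,t)$ of the real line. Let $\Lambda_0\ge1$ be a power of two exceeding $3Z$. We use two systems of *windows*. The first consists of the half-open dyadic intervals of lengths $1,2,\dots,\Lambda_0$. The second is its translate by $\Lambda_0/3$.

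At length $\Lambda$, endpoints from different systems are at least $\Lambda/3$ apart. Hence any two layers $s\le t$ lie in a common window of length at most $6z(s,t)+1$.

Process each system from long windows to short ones. A window $J$ inherits its parent's list of spines, and the longest windows start with an empty list. Let $U$ be the union of $r$ and the current list. While the list has fewer than $K$ spines and (18) holds with $\Lambda=|J|$ for some $a,b$ whose layers lie in $J$, append the spine from Step 1. Call $J$ the window $J_\sigma$ of that spine. Call a window *full* if its final list has $K$ spines.

Within one system, the spines are disjoint: either their windows are disjoint, or the later spine avoids the earlier one. Therefore, in each system,

$$\sum_\sigma|J_\sigma|\le2Z/\zeta.\tag{21}$$

Every point of a full window lies in the windows of $K$ spines. The full windows of a system thus cover length at most $2Z/(\zeta K)=\zeta Z$. Put $z'_t=z_t$ if layers $t$ and $t+1$ share a full window in either system, and $z'_t=0$ otherwise. Then $\|z'\|\le2\zeta Z$.

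A spine is *live* at $\tau$ if its window contains layer $\tau$. The reference spine is always live. The other live spines form two lists of at most $K$ spines, exactly as required in a code. Let $U_\tau$ be the union of all live spines. For $a\in V_\tau$ and $b\in V_t$ with $t\ge\tau$, we have

$$h^{U_\tau,b}(a)\beta(b)\le2^{1+6\zeta z(\tau,t)+z'(\tau,t)}\beta(a).\tag{22}$$

Indeed, take a common window of length at most $6z(\tau,t)+1$. If it is not full, then (18) fails for its final set $U$, which is contained in $U_\tau$. If it is full, then $z'(\tau,t)=z(\tau,t)$, and (17) applies.

**Step 3: the codes.** Define

$$\iota_t=6\zeta z_t+z'_t+(11\log n)\,\mathbf 1[t+1\text{ is a checkpoint}],$$

$$\mu^0_t=\iota_t+\sum_\sigma|f_\sigma(t+1)-f_\sigma(t)|,$$

where the sum includes $r$ and all selected spines. Take $\mu$ from Lemma 1 with $\delta=\zeta^2$, and put

$$E(t)=\iota(t,H)+6\delta\mu(t,H).$$

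By (14) and $\zeta Z=O(\eta R)$, we have $\|\iota\|=O(\eta R)$. By (21), the variations of the functions $f_\sigma$ total at most $O(R)+8Z/\zeta$. Hence

$$E(0)\le\|\iota\|+12\zeta^2\big(\|\iota\|+O(R)+8Z/\zeta\big)=O(\eta R).\tag{23}$$

Each function $g_\sigma=f_\sigma+E$ satisfies the hypothesis of Lemma 1. At checkpoint $\tau$, use the code consisting of the live spines and the summaries of their functions $g_\sigma^\tau$. Let $c_\tau$ and $\Gamma_\tau$ be the functions in (9). By (19) and Lemma 1, for $v\in U_\tau\cap V_t$ with $t\ge\tau$,

$$2^{E(t)}\beta(v)\le c_\tau(v)\le2n^3\,2^{E(t)+6\delta\mu(\tau,t)}\beta(v).\tag{24}$$

**Step 4: verification.** The first assertion follows from (24), since $\beta(\text{sink})=1$. Combining (8), (22) and (24) gives

$$\Gamma_\tau\le4n^4\,2^{E(\tau)}\beta\quad\text{on }V_\tau.\tag{25}$$

Together with (23) and $\log n<\eta R$, this proves the third assertion.

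Let $s<\tau$ be consecutive checkpoints and $\pi=y_{s:\tau}$. A spine that is live at $s$ and has a node in a layer $t\ge\tau$ is also live at $\tau$, because windows are intervals. Item 2 of Lemma 1 therefore gives $c_s\ge c_\tau$ on all layers $t\ge\tau$. Thus $\Gamma_s\ge\Gamma_\tau$ on those layers.

For $s\le t<\tau$, we have $E(t)\ge E(\tau)+11\log n$. Lemma 5(a), (25) and (24) give

$$\pi[\Gamma_\tau]\le4n^9\,2^{E(\tau)}\beta\le2^{E(t)}\beta\le c_s\quad\text{on }V_t.$$

Also $\pi[\Gamma_\tau](v)\le F_v(\pi[\Gamma_\tau])$ on these layers, by definition. Backward induction in (9) now yields $\Gamma_s\ge\pi[\Gamma_\tau]$ down to layer $s$. This is the second assertion. □

*Proof of Theorem 2, concluded.* The segments of $y$ between consecutive checkpoints are listed. By Lemma 6, the pair $(\text{source},\Gamma_0)$ therefore receives a score of at least $\ell(y)$. Since $\beta(\text{source})=\ell(y)2^{(1+\eta)R}$, inequality (13) shows that the path traced for $r$ has $\log\rho\le(1+O(\eta))R$. By (7), the final selection multiplies this bound by at most $1/(1-\eta)$. Taking $\eta=1/\lceil C/\varepsilon\rceil$ for a sufficiently large absolute constant $C$ completes the proof. □

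## 7. Limits of Approximation

We now show that the error in the exponent cannot be replaced by a constant factor. We also consider the optimistic criterion of [1, Eq. (31)], which maximizes the upper posterior probability.

We use the following published result. Given a directed acyclic graph with arc-cost intervals $[c_e^-,c_e^+]$, define the regret of a source–sink path by

$$\operatorname{reg}(y)=\max_x\big(c^+(y\setminus x)-c^-(x\setminus y)\big),$$

where $x$ ranges over source–sink paths. Minimizing regret is NP-hard even when all endpoints are polynomially bounded nonnegative integers [7].

**Theorem 3.** *Fix $0<\gamma<1$, let $n$ be the input size, and assume P ≠ NP. The following statements hold even for precise initial and transition distributions, binary observations, interval-valued emissions, and $\underline p(o_{1:T})>0$.*

*(a) No polynomial-time algorithm always finds a sequence with lower posterior probability at least $2^{-n^{1-\gamma}}p^*$. Moreover, the guarantee of Theorem 2 cannot be achieved in time polynomial in both $n$ and $1/\varepsilon$.*

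*(b) No polynomial-time algorithm always finds a sequence with upper posterior probability greater than $2^{-n^{1-\gamma}}$, even when some sequence is promised to have upper posterior probability at least $1-2^{-n^{1-\gamma}}$.*

*Proof.* An acyclic source–sink graph whose nodes carry closed intervals in $(0,1]$ defines an iHMM as follows. Make the graph layered by subdividing arcs with nodes of weight 1. Use its nodes as states, start at the source, and add an absorbing dead state. Give each successor transition probability $1/N$, and send the remainder to the dead state. Each node emits the observed symbol with a probability in its interval, and the dead state never emits it. Sequences of positive probability are then source–sink paths, and their common transition factor cancels in the posterior. Unspecified node weights below equal 1.

(a) Take a regret instance with $m$ arcs. On each arc $e$, place a node with interval $[2^{-kc_e^+},2^{-kc_e^-}]$. There are at most $2^m$ paths, so

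$$k\operatorname{reg}(y)\le\log\rho(y)\le k\operatorname{reg}(y)+m.$$

The model has size $n\le k\operatorname{poly}(m)$. We can therefore choose a polynomially bounded $k>m+n^{1-\gamma}$. The proposed approximation would return a path whose regret exceeds the optimum by less than 1, and hence an optimal path.

Since $\log(1/p^*)\le\operatorname{poly}(n)$ on these instances, an inverse-polynomial $\varepsilon$ gives $(p^*)^{1+\varepsilon}\ge p^*/2$. This proves the second statement.

(b) We adapt the classical forbidden-pairs encoding of satisfiability [13]. Given a 3-CNF formula with $m$ clauses, connect $m$ clause gadgets in series. Each has three parallel literal nodes with interval $[\nu,1]$. Join any two contradictory literal nodes in different clauses, from the earlier to the later, by a private chain of $k$ diamonds. Such a chain offers $2^k$ routes of weight 1. If the graph has $M$ arcs, take $\nu=2^{-k-M}$.

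A path that uses a chain is one of $2^k$ paths of equal weight. A path that uses no chain but contains contradictory literals has $2^k$ competitors of at least its weight. In both cases, its upper posterior probability is at most $2^{-k}$. Every other path selects one literal per clause without contradiction, and so gives a satisfying assignment.

Conversely, suppose the formula is satisfiable, and take a path through one true literal per clause. Give its literal nodes weight 1 and all others weight $\nu$. Every other path visits a node of weight $\nu$. The chosen path therefore has posterior probability at least $1/(1+2^M\nu)\ge1-2^{-k}$.

The model has $O(km)$ layers, $O(m^2)$ states, and size $n\le k\operatorname{poly}(m)$. Choose a polynomially bounded $k\ge n^{1-\gamma}$. The proposed algorithm would then find a satisfying assignment whenever one exists. □

## 8. Conclusion

For iHMMs with polytopal credal sets and observations of positive lower probability, the logarithmic loss of posterior maximin decoding can be approximated arbitrarily well in polynomial time. No bound on the number of states and no mixing assumption is needed. The two posterior criteria differ sharply. Their joint versions are solved by analogous recursions [1], but only the pessimistic posterior criterion admits such a scheme, unless P = NP.

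The degree of our polynomial is large, so the scheme is a complexity result rather than a practical decoder. We leave open whether time $f(\varepsilon)\,n^{O(1)}$ is possible. We also leave open the case where the same distributions must be selected at every time step.
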